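Claude

*Autonomous unpublished manuscript*

Technical Note

# The Minimax Loss from Optimal-Value Approximations That Are Accurate on Most States

**Abstract.** If a function is within $\epsilon$ of the optimal value function at every state, then its greedy policy loses at most $2\gamma\epsilon H$, where $H=1/(1-\gamma)$ (Singh & Yee, 1994). This note lowers that bound and weakens its hypothesis, using a Boltzmann policy that needs only the same one-step lookahead. With $k$ actions and the original hypothesis, the loss is at most $(1-1/k)\,2\gamma\epsilon H$, which is exactly minimax among one-step rules. If the error may exceed $\epsilon$ on a polynomially small fraction $\delta$ of the states, measured under a single distribution, then the loss is at most of order $\epsilon H(1+\min\{r,\sqrt r\}\ln k)$, where $r=H/\ln(1/\delta)$. We prove a lower bound that matches up to an absolute constant. The greedy policy, in contrast, can lose almost everything unless $\delta$ is exponentially small in $H$. We also give extensions to approximate payoffs, Q-learning, and $L_p$ errors. No bound involves the number of states or a concentrability coefficient.

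**Keywords:** Reinforcement learning, Markov decision processes, function approximation, Boltzmann policies, minimax loss

## 1. Introduction

A learned value function is useful to the extent that good actions can be read from it. The basic guarantee for discounted *Markov decision processes* (MDPs) is due to Singh and Yee (1994), who sharpened a result of Bertsekas (1987): a uniform error of $\epsilon$ costs the greedy policy at most $2\gamma\epsilon/(1-\gamma)$. For that policy the constant is tight (Bertsekas & Tsitsiklis, 1996). Smaller bounds are known under action-gap conditions (Farahmand, 2011) or with deeper lookahead (e.g., Efroni et al., 2020). Learning methods, however, seldom deliver uniform accuracy. They tend to be accurate on average, or at each given state with high probability. The standard average-case bounds pay a *concentrability coefficient* that ranges over all policies (Munos, 2007), and on a tree this can be exponential in the depth however the errors are weighted. How much must be lost when an approximation is accurate on most states but not all?

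This note answers the question for rules that look one step ahead. Theorem 1 bounds the loss of a Boltzmann policy in terms of the accuracy $\epsilon$ and the fraction $\delta$ of exceptional states. At $\delta=0$ it is strictly smaller than the Singh–Yee bound. For small $\delta>0$ it remains linear in $\epsilon$, while its dependence on the horizon $H=1/(1-\gamma)$ moves from $H$ to nearly $H^{3/2}$. Theorem 3 shows that the constant at $\delta=0$ is optimal, and that the order of the whole transition is optimal too, even among rules with unlimited memory.

The closest earlier work is that of Uehara et al. (2023), who analyze softmax policies through the $L_2$ error of a regularized Q-function under a single policy. Adding up one-step distances between policies, as in their approach, turns an $L_2$ error $\epsilon$ into a loss of order $H^{3/2}\epsilon^{1/2}$ for a fixed number of actions. Theorem 2 gives $H^{4/3}\epsilon^{2/3}$. For uniform errors, the usual Boltzmann bound exceeds the greedy one (e.g., Karbasi et al., 2023, Lemma 5.5). Rohatgi et al. (2025) treat average-case value errors when sampling from a tree with backtracking, and observe that without backtracking the errors can accumulate as the square root of the depth.

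Several ideas are borrowed. That randomization lowers the worst-case regret of a single decision is known from Manski (2007) and Stoye (2007). Boltzmann selection is the exponential mechanism of McSherry and Talwar (2007), and inequality (7) below is a case of a bound of Cesar and Rogers (2021). Using stable selection to keep rare events rare comes from adaptive data analysis (Dwork et al., 2015). Foster et al. (2024) compare whole trajectories to save horizon factors in imitation learning. Our lower bound adapts the idea of fingerprinting arguments (e.g., Steinke & Ullman, 2017).

## 2. Problem statement and theorem

A *task* is an MDP with a finite state set $X$, action sets $A(x)$ of size at most $k$ (where $k\ge2$), transition probabilities $P_{xy}(a)$, expected payoffs $R(x,a)$, discount factor $\gamma\in(0,1)$, and start state $x_0$. We scale the payoffs to lie in $[0,1]$, so the optimal value function satisfies $0\le V^*\le H$. Given an approximation $\tilde V$, let

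$$\tilde Q(x,a)=R(x,a)+\gamma\sum_y P_{xy}(a)\tilde V(y),$$

and define $Q^*$ from $V^*$ in the same way. The *gap* of an action is $g(x,a)=V^*(x)-Q^*(x,a)$. By telescoping, the *loss* of any policy $\pi$, even a randomized and history-dependent one, is

$$L(\pi)\overset{\text{def}}{=}V^*(x_0)-V_\pi(x_0)=E_\pi\sum_{t\ge0}\gamma^t g(x_t,a_t).\tag{1}$$

The function $\tilde V$ may be fixed or random. A random $\tilde V$ is drawn once, before the run, with arbitrary dependence between states. All probabilities and expectations, including the loss, then average over this draw as well.

Given temperatures $\tau_t>0$, define the *Boltzmann policy* $\tilde\pi$ and the *reference policy* $\pi^\circ$ by

$$\tilde\pi_t(a\mid x)\propto e^{\tilde Q(x,a)/\tau_t},\qquad \pi^\circ_t(a\mid x)\propto e^{Q^*(x,a)/\tau_t}.$$

We write $\tilde E,\tilde P$ and $E^\circ,P^\circ$ for expectations and probabilities under these policies.

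Errors are measured on a *test transition* $(x,a,y)$, drawn independently of $\tilde V$ as follows. Choose $t$ with probability $(1-\gamma)\gamma^t$, follow $\pi^\circ$ for $t$ steps to reach $x$, take a uniformly random action $a$, and observe the next state $y$. Let $\nu$ be the distribution of $y$. It depends only on the task and the temperatures. Because a maximum is at most a sum, every $\phi\ge0$, possibly depending on $\tilde V$, satisfies

$$\sum_t\gamma^tE^\circ\max_{b\in A(x_t)}\phi(x_t,b)\le kH\,E\,\phi(x,a).\tag{2}$$

THEOREM 1. *Let $\epsilon>0$ and $\delta\in[0,1)$. Put*

$$r=\frac{H}{\ln(1/\delta)},\qquad \theta=\min\{8r,\sqrt r\},\qquad \bar\epsilon=\epsilon+H\delta^{1/4},$$

*with $r=0$ if $\delta=0$, and use the temperatures $\tau_t=2\gamma\bar\epsilon\,(1/k+\theta\gamma^{-t/2})$. If $\tilde V:X\to[0,H]$ satisfies*

$$\Pr_{y\sim\nu}\big(|\tilde V(y)-V^*(y)|>\epsilon\big)\le\delta,$$

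*then*

$$L(\tilde\pi)\le\frac{2\gamma\bar\epsilon}{1-\gamma}\Big(1-\frac1k+2\theta\ln k\Big)+\sqrt k\,H^{3/2}\delta^{1/4}.\tag{3}$$

Clipping $\tilde V$ to $[0,H]$ never increases an error, so the range condition is harmless. Under the hypothesis of Singh and Yee we may take $\delta=0$. The policy is then stationary, and from every start state

$$L(\tilde\pi)\le\Big(1-\frac1k\Big)\frac{2\gamma\epsilon}{1-\gamma}.$$

For $\delta\le(\epsilon/(kH))^4$, bound (3) is at most an absolute constant times $\epsilon H(1+\min\{r,\sqrt r\}\ln k)$.

**Proof:** We first study one decision, and then compare the two policies along a trajectory.

*The cost of one decision.* Let $D=\tilde Q-Q^*$ and $w(x)=\max_aD(x,a)-\min_aD(x,a)$. Fix a state with $w(x)\le w$ and a temperature $\tau$, and drop the state from the notation. If $a^*$ is optimal, then $\tilde\pi(a)/\tilde\pi(a^*)\le e^{(w-g(a))/\tau}$. Discard the negative terms with $a\ne a^*$ in the sum below, and apply $ve^{-v/\tau}\le\tau/e$ to $v=g(a)-\rho$. For any $\rho$ this gives

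$$\sum_a\tilde\pi(a)\,(g(a)-\rho)\le\tilde\pi(a^*)\Big[-\rho+(k-1)\,\tau\,e^{(w-\rho)/\tau-1}\Big].$$

For $\rho=w+\tau\ln k$ the bracket is negative, since $1/e<\ln k$. Therefore

$$\sum_a\tilde\pi(a)g(a)\le w+\tau\ln k.\tag{4}$$

Now suppose that $\tau=w/k+\sigma$ with $\sigma\ge0$, and take $\rho=(1-1/k)w+\sigma\ln k$. With $\lambda=w/(k\tau)\in[0,1]$, we have $\rho/\tau=\lambda(k-1)+(1-\lambda)\ln k$. By convexity in $\lambda$,

$$(k-1)e^{(w-\rho)/\tau-1}=(k-1)(ek)^{-(1-\lambda)}\le\lambda(k-1)+(1-\lambda)\frac{k-1}{ek}\le\frac\rho\tau .$$

The bracket is again nonpositive, so

$$\sum_a\tilde\pi(a)g(a)\le(1-1/k)\,w+\sigma\ln k.\tag{5}$$

*The stability of one decision.* Let $u=w(x)/\tau$ and $\xi(a)=\big(D(a)-\sum_b\pi^\circ(b)D(b)\big)/\tau$. Then $\xi$ has mean zero under $\pi^\circ$ and ranges over an interval of length $u$. Let $\psi(v)=\ln\sum_a\pi^\circ(a)e^{v\xi(a)}$. Jensen's inequality gives $\psi(1)\ge0$, so

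$$\ln\frac{\tilde\pi(a)}{\pi^\circ(a)}=\xi(a)-\psi(1)\le\xi(a),\qquad|\xi(a)|\le u.\tag{6}$$

Moreover,

$$\sum_a\pi^\circ(a)\Big(\frac{\tilde\pi(a)}{\pi^\circ(a)}\Big)^2\le\exp\big(\min\{u,u^2/4\}\big).\tag{7}$$

The bound $e^u$ follows from (6). For the other bound, the logarithm of the left side is the second difference $\psi(2)-2\psi(1)+\psi(0)$. Also $\psi''\le u^2/4$, because $\psi''$ is the variance of $\xi$ under some distribution.

*The trajectory.* Let $T\le\infty$ be a stopping time, so that $\{T=t\}$ is determined by $\tilde V$ and $x_0,a_0,\dots,x_t$. No continuation from $x_T$ loses more than $H$, so (1) gives

$$L(\tilde\pi)\le\tilde E\sum_{t<T}\gamma^tg(x_t,a_t)+H\,\tilde E\gamma^T.\tag{8}$$

Let $Z_t=\prod_{i<t}\tilde\pi_i(a_i\mid x_i)/\pi_i^\circ(a_i\mid x_i)$. Then $\tilde EF=E^\circ[Z_tF]$ for every nonnegative function $F$ of $\tilde V,x_0,a_0,\dots,x_t$.

Let $B=\{y:|\tilde V(y)-V^*(y)|>\epsilon\}$. Call a state *bad* if one of its actions enters $B$ with probability greater than $\delta^{1/4}$, and let $T$ be the time of the first visit to a bad state. For $t<T$ we have $w(x_t)\le2\gamma\bar\epsilon$. By (5) and $\sum_t\gamma^{t/2}\le2H$, the first term of (8) is at most the first term of (3).

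For the second term, (2) and Markov's inequality give

$$E^\circ\gamma^T\le\sum_t\gamma^tP^\circ(x_t\text{ is bad})\le kH\delta^{3/4}.\tag{9}$$

If $\delta=0$, then (2) shows that $P^\circ(T=t)=0$ for every $t$, and hence $\tilde E\gamma^T=0$. If $\delta>0$, then for $t<T$ we have $w(x_t)/\tau_t\le\bar u_t=\gamma^{t/2}/\theta$. The choice of $\theta$ ensures that

$$\sum_t\min\{\bar u_t,\bar u_t^2/4\}\le\min\Big\{\frac{2H}\theta,\frac H{4\theta^2}\Big\}\le\frac14\ln\frac1\delta .$$

Applying (7) at each step yields $E^\circ Z_{T\wedge n}^2\le\delta^{-1/4}$ for all $n$, and so $E^\circ[Z_T^2;\,T<\infty]\le\delta^{-1/4}$. By the Cauchy–Schwarz inequality and (9),

$$\tilde E\gamma^T=E^\circ[Z_T\gamma^T;\,T<\infty]\le\big(\delta^{-1/4}\cdot kH\delta^{3/4}\big)^{1/2}=\sqrt{kH}\,\delta^{1/4}.$$

Together with (8), this proves (3). ■

The same inequalities cover several other settings.

**Stationary policies.** For $\delta>0$, the temperatures in Theorem 1 rise with time. A constant temperature also works, if the gain from $\ln(1/\delta)$ is given up.

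COROLLARY 1. *With the constant temperature $\tau=2\gamma\bar\epsilon\,(1/k+\sqrt H/2)$ and the corresponding $\nu$, Theorem 1 holds with $2\theta$ replaced by $\sqrt H/2$ in (3).*

**Proof:** Inequality (5) bounds the first term of (8). Before time $T$ we have $u^2/4\le1-\gamma$. Since $\gamma e^{1-\gamma}\le1$, inequality (7) makes $\gamma^{T\wedge n}Z_{T\wedge n}^2$ a supermartingale under $P^\circ$. Hence

$$\tilde E\gamma^T\le\big(E^\circ[\gamma^TZ_T^2;\,T<\infty]\;E^\circ\gamma^T\big)^{1/2}\le\sqrt{kH}\,\delta^{3/8}\le\sqrt{kH}\,\delta^{1/4}.\qquad■$$

**Approximate payoffs and Q-learning.** Both corollaries of Singh and Yee have counterparts here, with the loss defined by (1).

COROLLARY 2. *Theorem 1 remains true in each of the following cases, after the stated replacement is made in the temperatures and in (3).*

*(a) $\tilde Q$ is computed from payoffs $\tilde R$ with $|\tilde R-R|\le\alpha$. Replace $2\gamma\bar\epsilon$ by $2\gamma\bar\epsilon+2\alpha$.*

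*(b) $\tilde Q$ is given directly, and $\Pr(|\tilde Q(x,a)-Q^*(x,a)|>\epsilon)\le\delta$ on the test transition. Replace $2\gamma\bar\epsilon$ by $2\epsilon$.*

**Proof:** In case (a), states that are not bad have $w(x)\le2\gamma\bar\epsilon+2\alpha$. In case (b), call a state bad if one of its actions has error greater than $\epsilon$. All other states have $w(x)\le2\epsilon$, and (2) gives $E^\circ\gamma^T\le kH\delta\le kH\delta^{3/4}$. The rest of the proof is unchanged. ■

**Errors in $L_p$ norm.** Regression usually controls a moment of the error. A different stopping time handles this case.

THEOREM 2. *Let $p\ge2$ and $\epsilon>0$. Put*

$$W=15\gamma k^{1/p}\epsilon,\qquad\zeta=\big(W\sqrt{H/p}\,\ln k\big)^{p/(p+1)},$$

*and use the temperatures $\tau_t=\zeta\gamma^{-t/2}/\ln k$. If $E_{y\sim\nu}|\tilde V(y)-V^*(y)|^p\le\epsilon^p$, then*

$$L(\tilde\pi)\le H(W+4\zeta).$$

**Proof:** Jensen's inequality, (2), and $2e^2<15$ give

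$$(1-\gamma)\sum_t\gamma^tE^\circ w(x_t)^p\le k(2\gamma\epsilon)^p\le(W/e^2)^p.\tag{10}$$

Let $u_t=w(x_t)/\tau_t$, and let $\|\cdot\|_p$ be the norm under $P^\circ$. By (10) and the concavity of $v\mapsto v^{2/p}$,

$$\sum_t\|u_t\|_p^2\le U^2,\qquad\text{where } U=\frac{W\sqrt H}{e^2\tau_0}.$$

Let $\xi_t$ be the value of $\xi$ in (6) at step $t$. Then $M_t=\sum_{i<t}\xi_i$ is a martingale under $P^\circ$. We use the inequality of Rio (2009): for $p\ge2$, martingale differences satisfy $\|\sum_i\xi_i\|_p^2\le(p-1)\sum_i\|\xi_i\|_p^2$. It gives $\|M_t\|_p\le\sqrt p\,U$.

Let $T$ be the first $t$ with $M_t>p$ or $u_t>\sqrt p$. Apply Doob's maximal inequality to the first event. For the second, apply Markov's inequality and $\sum_t\|u_t\|_p^p\le U^p$. The result is $P^\circ(T<\infty)\le2(U/\sqrt p)^p$.

For $t\le T$, (6) gives $\ln Z_t\le M_t\le p+\sqrt p\le2p$. Therefore

$$\tilde E\gamma^T\le e^{2p}\cdot2(U/\sqrt p)^p=2\zeta .$$

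The same bound on $Z_t$, with Jensen's inequality and (10), gives

$$\tilde E\sum_{t<T}\gamma^tw(x_t)\le H\Big(e^{2p}(1-\gamma)\sum_t\gamma^tE^\circ w(x_t)^p\Big)^{1/p}\le HW.$$

Finally, $\sum_t\gamma^t\tau_t\ln k\le2H\zeta$. The theorem now follows from (4) and (8). ■

**Failure of the greedy policy.** Consider a complete $k$-ary tree of depth $m$, in which action $a$ moves from node $x$ to its child $xa$. Each leaf has $k$ actions, leading to $k$ absorbing states of its own, called its *exits*. One exit of each leaf pays 1 per step, and the others pay 0. All nodes of the tree pay 1.

Choose a leaf uniformly at random. Set $\tilde V=H$ on the path to it and $\tilde V=H-\epsilon$ elsewhere in the tree. Set $\tilde V=H-V^*$ on its exits and $\tilde V=V^*$ on all other exits. Each state has error greater than $\epsilon$ with probability at most $\delta=k^{-m}$. Yet the greedy policy walks to the chosen leaf and takes a losing exit. However small $\epsilon>0$ is, its loss is

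$$\gamma^{m+1}H\ge H-\log_k(1/\delta)-1 .$$

**Lower bounds.** A *one-step rule* may be randomized and may know $\gamma$, $k$, and the error parameters. At each visited state it sees the payoffs, the transition probabilities, and the values of $\tilde V$ at that state and its successors. It may remember everything it has seen. A one-step rule is *gap-based* if it uses only the names of the visited states and their estimated gaps $\max_b\tilde Q(x,b)-\tilde Q(x,a)$. Greedy and Boltzmann policies are gap-based.

Let $L^*(\epsilon,\delta)$ be the minimax loss of one-step rules, over all tasks and all random $\tilde V:X\to[0,H]$ such that

$$\Pr\big(|\tilde V(y)-V^*(y)|>\epsilon\big)\le\delta\quad\text{for every state }y.\tag{11}$$

Condition (11) implies the hypothesis of Theorem 1 for any $\nu$. Thus the lower bounds below cannot be avoided by choosing a better test distribution.

THEOREM 3. *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$ and $0<\epsilon\le1/2$.*

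*(a) $L^*(\epsilon,0)=(1-1/k)\,2\gamma\epsilon/(1-\gamma)$.*

*(b) If $H\ge C$ and $0<\delta\le1/e$, then*

$$L^*(\epsilon,\delta)\ge cH\min\big\{1,\ \epsilon\,(1+\min\{r,\sqrt r\}\ln k)\big\}.$$

*For $\delta\le(\epsilon/(kH))^4$, the reverse inequality holds with $C$ in place of $c$.*

*(c) Let $p\ge2$, $\ell=p\ln(H/\epsilon)$, and $\Phi=\min\{1,\epsilon\sqrt{H/\ell}\,\ln k\}$, and suppose that $H\ge C\ell$. Replace (11) by the condition $E|\tilde V(y)-V^*(y)|^p\le\epsilon^p$ for every $y$. Then every one-step rule has worst-case loss at least $cH\Phi$, and every gap-based rule has worst-case loss at least $cH\Phi^{p/(p+1)}$.*

Parts (b) and (c) rest on a game on the $k$-ary tree of depth $m$. Fix $\beta>0$ and an integer $J\ge1$. Each edge $(x,a)$ receives an integer score $s$ and a bit $z$, all independent, with

$$\Pr(s=j)\propto e^{-\beta|j|},\qquad\Pr(z=1)=q=\frac1{1+e^\beta}.$$

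Let $\tilde s=s+z$, and let $[j]$ denote $j$ clipped to $[0,J]$. Define

$$G(x,a)=\max_b\,[s(x,b)]-[s(x,a)],$$

and define $\tilde G$ from $\tilde s$ in the same way. Adding the bits raises each of the two terms by 0 or 1, so $|\tilde G-G|\le1$.

A *walker* moves from the root to a leaf. At each node it may use private randomness, the values of $\tilde s$ on the edges leaving that node, and the values of $s$ and $z$ on the edges leaving earlier nodes. A step is *costly* if $G=\tilde G=J$ on the chosen edge.

LEMMA. *Let $C_0=10^6$, $m\ge C_0$, $\ell\ge1$, $\beta=C_0\max\{\ell/m,\sqrt{\ell/m}\}$, and $1\le J\le(\ln k)/(8\beta)$. Leaves can be flagged, as a function of the bits alone, so that:*

*(i) each leaf is flagged with probability at most $e^{-\ell}$;*

*(ii) every walker either makes at least $m/240$ costly steps in expectation, or ends at a flagged leaf with probability at least $1/12$.*

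**Proof:** Let $d=\frac12-q=\frac12\tanh(\beta/2)$, so that $d\ge\min\{\beta,1\}/5$. Flag a leaf if the bits on its path sum to at least $m(q+d/20)$.

By Hoeffding's inequality, a given leaf is flagged with probability at most $\exp(-m\min\{\beta^2,1\}/5000)$. If $\beta\ge140$, flagging requires at least $m/100$ ones, which has probability at most $2^mq^{m/100}\le e^{-m\beta/200}$. In every case the probability is at most $\exp(-m\min\{\beta,\beta^2\}/C_0)\le e^{-\ell}$. This proves (i).

For (ii), suppose that the walker chooses an edge with $\tilde s=j$. Given all that it has seen, the odds that $z=1$ on this edge are $e^{-\beta}e^{\beta|j|-\beta|j-1|}$. The conditional mean of the bit is therefore $\frac12$ if $j\ge1$. If $j\le0$, it is $\frac12-\frac12\tanh\beta\ge\frac12-2d$.

Call a node *poor* if all its outgoing scores are below $J$. A step with $j\le0$ is costly unless it is taken at a poor node. The scores at a newly reached node are independent of the past, and

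$$\Pr(s\ge J)=\frac{e^{-\beta J}}{1+e^{-\beta}}\ge\frac{k^{-1/8}}2 .$$

Each node reached is thus poor with probability at most $(1-k^{-1/8}/2)^k\le0.3$. (Evaluate directly for $k=2$, and use the bound $\exp(-k^{7/8}/2)$ for $k\ge3$.)

Assume that the expected number of costly steps is below $m/240$. Then three events have bounded probability:

- More than $0.4m$ steps are taken at poor nodes. By Markov's inequality, this has probability at most $3/4$.
- More than $0.05m$ steps are costly. By Markov's inequality, this has probability at most $1/12$.
- The chosen bits sum to more than $dm/20$ below the sum of their conditional means. The difference is a martingale with variance at most $m/4$, so this has probability at most $100/(d^2m)$. That is at most $1/12$, because $d^2m\ge\min\{C_0^2\ell,m\}/25$.

With probability at least $1/12$, none of these events occurs. The chosen bits then sum to at least

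$$m/2-2d\,(0.45m)-dm/20=m(q+d/20),$$

and the leaf is flagged. ■

**Proof of Theorem 3:** The upper bounds follow from Theorem 1 and $L\le H$. For the lower bounds we draw a task at random and bound the average loss. Payoffs depend only on the state, and the root pays 1.

(a) Take the tree of depth $m$, with all leaves leading to one absorbing state that pays 1. Independently at each internal node, one uniformly chosen child pays 1 and the others pay $1-2\epsilon$. Every optimal value is $H$ or $H-2\epsilon$, so $\tilde V\equiv H-\epsilon$ has error $\epsilon$. At each of the first $m$ steps, the best child is independent of all that the rule has seen. The rule therefore incurs the gap $2\gamma\epsilon$ with probability $1-1/k$. Apply (1) and let $m\to\infty$.

(b) Take $m=\lceil H\rceil$, $\ell=\ln(1/\delta)$, $\beta$ as in the lemma, and

$$J=\big\lfloor\min\{(\ln k)/(8\beta),\ 1/\epsilon\}\big\rfloor .$$

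Note that $1/\beta\ge\min\{r,\sqrt r\}/C_0$. If $J=0$, then $\min\{r,\sqrt r\}\ln k\le8C_0$, and the claim follows from (a). Suppose that $J\ge1$.

Let node $xa$ pay $1-\epsilon G(x,a)\in[0,1]$. Attach exits to the leaves as in the greedy example, choosing each winning exit uniformly and independently. Every internal node has an edge with $G=0$, so $V^*(xa)=H-\epsilon G(x,a)$. Set

$$\tilde V(xa)=H-\epsilon\tilde G(x,a).$$

Set $\tilde V=0$ on the exits of flagged leaves, and $\tilde V=V^*$ at the root and on all other exits. The task does not depend on the bits. Hence, by (i), condition (11) holds for every realization of the scores and winning exits.

During its first $m$ steps, a one-step rule is a walker. Each costly step has gap $\gamma\epsilon J$. At a flagged leaf the winning exit is independent of all that the rule has seen, so the rule incurs the gap $\gamma H$ with probability at least $1/2$. By (ii) and (1), the average loss is at least

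$$\gamma^{m+1}\min\{\epsilon Jm/240,\ H/24\}.$$

For $H\ge C_0$ we have $\gamma^{m+1}\ge1/4$. Also, $J$ is at least half of the minimum that defines it. The loss is thus at least a constant times $H\min\{1,\epsilon\min\{r,\sqrt r\}\ln k\}$. Taking the larger of this bound and the one in (a) proves (b).

(c) Use the construction of (b) with $\delta=(\epsilon/H)^p$. For large enough $C$, the condition $H\ge C\ell$ makes $J\ge1$ and makes $\epsilon J$ at least a constant times $\Phi$. Errors are at most $\epsilon$ in the tree, and at an exit their $p$th moment is at most $\delta H^p=\epsilon^p$. This proves the first claim.

For the second, put $\eta=(\epsilon J)^{p/(p+1)}\le1$ and $\kappa=\eta/J$. Keep $J$ and the flags, but use $\kappa$ in place of $\epsilon$ in the payoffs and in $\tilde V$. In its first $m$ steps a gap-based rule sees the estimated gaps $\gamma\kappa\tilde G$, and so defines a walker. We consider the two alternatives in (ii).

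If this walker reaches a flagged leaf with probability at least $1/12$, supply $\tilde V$ with probability $\eta$ and $V^*$ otherwise. The moment condition holds because $\eta\kappa^p=\epsilon^p$. The loss is at least $\eta\gamma^{m+1}H/24$.

Otherwise, build the task from $\tilde G$ instead of $G$, and supply its exact optimal value function. The rule sees the same estimated gaps in its first $m$ steps, so it makes at least $m/240$ costly steps in expectation. Its loss is at least $\gamma^m\kappa Jm/240=\gamma^m\eta m/240$.

In both cases the loss is at least a constant times $H\eta$. ■

The lower bound in (b) also applies to fixed approximations. Suppose that each task is assigned an arbitrary test distribution, and use the construction with $\delta^2$ in place of $\delta$. By Markov's inequality, the exceptional states have test probability above $\delta$ with probability at most $\delta$. Hence some fixed $\tilde V$ whose exceptional states have test probability at most $\delta$ attains the lower bound less $H\delta$. This subtraction is negligible for $\delta\le(\epsilon/(kH))^4$ and large $H$.

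## 3. Discussion

The results separate two effects of approximation error. An error can cause a slightly inferior action to be chosen, at a minimax cost of exactly $(1-1/k)\,2\gamma\epsilon$ per step. Many small errors can also steer the agent toward the few states where the approximation is badly wrong. Uniform accuracy excludes this second effect by assumption. Without it, the agent must make its choices insensitive enough to resist steering. When $\delta$ is polynomially small, the price is a further factor of order $\sqrt{H/\ln(1/\delta)}\,\ln k$. A loss of order $\epsilon H$ is recovered only when $\ln(1/\delta)$ is at least of order $H\ln k$.

Some care is needed in applying the bounds. The temperatures require the error parameters, and $\nu$ depends on the unknown $Q^*$. The policy itself never uses $\nu$, however, and the per-state condition (11) does not mention it. If errors are measured under another distribution $\mu$ with $\nu\le K\mu$, it suffices that the exceptional states have $\mu$-probability at most $\delta/K$. Only this one distribution needs to be covered.

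Some questions remain open. For fixed $k$ and in the range of Theorem 3(c), Theorem 2 is optimal among gap-based rules up to a factor of order $\sqrt{\ln(H/\epsilon)}$. Among all one-step rules, we have shown only that it locates the error level at which the loss becomes of order $H$, up to the same factor. A rule that monitors its Bellman residuals might do better at smaller errors. The constants in the lower bounds have not been optimized, and those bounds do not cover planners that search many steps ahead.
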